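# STRONG CONVERGENCE OF AN UNREGULARIZED INERTIAL SCHEME FOR SPLIT FEASIBILITY AND MINIMIZATION PROBLEMS WITH CONVEX POLYNOMIAL DATA IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterative schemes for split variational inclusion problems are usually given a Tikhonov or Halpern term to force strong convergence. We show that a large class of problems does not need it. Suppose that a solvable split feasibility or split minimization problem is described by linear equations and finitely many convex polynomial or $L^s$-norm inequalities, $1<s<\infty$. Then the plain inertial scheme, with a constant step size $\gamma\le\|A\|^{-2}$ and arbitrary inertial parameters in $[0,\theta]$, $\theta<1$, converges strongly. No compactness, symmetry, closed range or constraint qualification is assumed, and the quadratic variation of the iterates has a bound independent of the dimension and of the linear operator $A$. Strong convergence also holds for solvable inclusions with two monotone polynomial mappings and a constant inertial parameter below $\sqrt5-2$. Two counterexamples, both without inertia, mark the limits. Strong convergence can fail for one half-space and a linear skew mapping, and for one second-order cone constraint and a linear equation.

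**MSC:** 47H05, 47H09, 47J25, 65J15, 90C25

**Keywords:** Split variational inclusion problem, Inertial method, Strong convergence, Convex polynomial, Alternating projections

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $B_i:H_i\to2^{H_i}$ are maximal monotone, with resolvents $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$. The *split variational inclusion problem* of Moudafi [20] reads:

$$\text{Find } x^*\in H_1\ \text{ such that }\ 0\in B_1(x^*)\ \text{ and }\ 0\in B_2(Ax^*).\tag{1.1}$$

We write $\Omega$ for its solution set. When the $B_i$ are subdifferentials, (1.1) is the split minimization problem. When they are normal cones, it is the split feasibility problem.

The basic method, due to Byrne et al. [14], is

$$x_{n+1}=Tx_n,\qquad T=J_\lambda^{B_1}\big(I-\gamma A^*(I-J_\lambda^{B_2})A\big).\tag{1.2}$$

It converges weakly to a point of $\Omega$ if $\Omega\ne\emptyset$, $\gamma>0$ and $\gamma\|A\|^2<2$. It contains the proximal point method and alternating projections, so the examples of Güler [17] and Hundal [18] show that the convergence need not be strong. See also Baillon's example for gradient flows [4] and the recent one for FISTA [24].

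For this reason (1.2) is usually modified. Phairatchatniyom et al. [21] multiplied the inertial step of Alvarez and Attouch [1] by a Tikhonov factor:

$$\begin{cases}w_n=(1-\beta_n)\,[x_n+\theta_n(x_n-x_{n-1})],\\ x_{n+1}=J_\lambda^{B_1}\big(w_n-\gamma_nA^*(I-J_\lambda^{B_2})Aw_n\big).\end{cases}\tag{1.3}$$

They obtained strong convergence when $\beta_n\to0$, $\sum\beta_n=\infty$, $\theta_n\|x_n-x_{n-1}\|=o(\beta_n)$ and the $\gamma_n$ stay in a compact subset of $(0,\|A\|^{-2})$. Their first experiment compares (1.3) with the same scheme without the factor $1-\beta_n$, which their theorem does not cover.

For unregularized methods, the classical proofs of strong convergence use one of the following:

- affine structure (von Neumann [22]; for FISTA, Bartz et al. [6]);
- symmetry about a solution [5, 13, 14];
- compactness, interior points, uniform convexity or an error bound [7, 16].

Some further special configurations are treated in [11]. For sets defined by convex polynomial inequalities, Borwein, Li and Yao [10] and Borwein, Li and Tam [9] proved convergence rates in $\mathbb R^d$. These rest on Hölder error bounds whose exponents deteriorate with $d$. In infinite dimensions such bounds fail even for linear equations.

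These criteria leave out a problem as simple as an ill-posed equation $Ax=b$ under a few linear inequality constraints. This leads to two questions.

1. Is the Tikhonov factor needed for problems described by linear equations and finitely many convex polynomial inequalities?
2. How simple can a problem be and still need it?

Our answers are as follows.

- For solvable split feasibility and split minimization problems of this kind, with a constant step $\gamma\le\|A\|^{-2}$ and $0\le\theta_n\le\theta<1$, neither the factor nor the restriction on $\theta_n\|x_n-x_{n-1}\|$ is needed (Theorems 3.3, 4.1 and 4.2). In particular, the norm convergence in von Neumann's theorem extends to any two intersecting sets of this kind.
- The factor is also unnecessary for solvable inclusions with two monotone polynomial mappings, under the same step rule and a constant $\theta<\sqrt5-2$ (Theorem 3.4).
- The two classes cannot be mixed: (1.2) can fail to converge strongly when $B_1$ is the normal cone of a half-space and $B_2$ is linear (Example 5.1).
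- The defining polynomials must themselves be convex: (1.2) can fail to converge strongly for a linear equation under one second-order cone constraint (Example 5.2).

To our knowledge these results are new. The main tool is an inequality for sequences, Lemma 2.6. It applies when the Bregman distances of the data are comparable to a finite sum of nonnegative products. This is an approximate form of the nonnegative factorizations of slack matrices introduced by Yannakakis [23]. The closest earlier estimate we know is that of Kirchheim, Kopecká and Müller [19], who bound squared displacement by the loss of squared norm for projections onto subspaces of finite dimension or codimension.

Section 2 contains the definitions and lemmas, and Section 3 the convergence theorems. Section 4 treats split feasibility and split minimization. Section 5 gives the counterexamples.

## 2. Preliminaries

Let $H$ be a real Hilbert space. For a nonempty closed convex set $C\subset H$, we write $i_C$, $N_C=\partial i_C$ and $P_C$ for its indicator function, normal cone and metric projection. Superscripts denote coordinates. For a proper lower semicontinuous convex function $f$ and $u\in\partial f(x)$, the *Bregman distance* is

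$$D_f(y;x,u)=f(y)-f(x)-\langle u,y-x\rangle\ge0 .$$

We shorten this to $D_f(y,x)$ when $f$ is Gateaux differentiable.

**Definition 2.1.** Let $p$ minimize $f$, and put

$$E_f(x,u;y)=D_f(y;x,u)+D_f(p;x,u)+f(y)-f(p).$$

We say that $f$ has *Bregman rank at most $m$ at $p$, with constant $K\ge1$,* if there are maps $\mu:\operatorname{graph}\partial f\to\mathbb R^m_+$ and $\sigma:\operatorname{dom}f\to\mathbb R^m_+$ such that

$$K^{-1}\mu(x,u)\cdot\sigma(y)\le E_f(x,u;y)\le K\,\mu(x,u)\cdot\sigma(y)$$

for all $(x,u)$ and $y$. No regularity of $\mu$ or $\sigma$ is required.

The property is preserved by translations, by adding constants and by multiplying $f$ by a positive number. If $p=0$ and $f(0)=0$, then $f^*(u)=\langle u,x\rangle-f(x)$ and

$$E_f(x,u;y)=2f(y)+2f^*(u)-\langle u,y\rangle,\qquad 0\le f^*(u)\le\langle u,x\rangle=E_f(x,u;x).\tag{2.1}$$

If $f$ is also even, then $|\langle u,y\rangle|\le f(y)+f^*(u)$, so its rank is at most $2$, with $K=3$. Definition 2.1 therefore includes Bruck's symmetry condition [13]. The next class needs no symmetry.

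**Definition 2.2.**

(1) A continuous, convex, Gateaux differentiable function $\phi:H\to\mathbb R$ is *$\kappa$-doubling* if $D_\phi(z+th,z)\le\kappa D_\phi(z+h,z)$ for all $z,h\in H$ and $|t|\le4$.

(2) A nonempty closed convex set is *$(m,\kappa)$-representable* if it is a continuous affine image of a set

$$\{x\in V:\ \phi_1(x)\le0,\dots,\phi_m(x)\le0\},\tag{2.2}$$

where $V$ is a closed affine subspace of some Hilbert space and the $\phi_j$ are $\kappa$-doubling.

Both the dimension and the codimension of $V$ may be infinite. By a *polynomial of degree at most $d$* we mean a continuous function whose restriction to every line is such a polynomial.

**Lemma 2.3.**

*(1) A convex polynomial of degree at most $d$ is $\kappa$-doubling, with $\kappa$ depending only on $d$.*

*(2) If $1<s<\infty$ and $G:H\to L^s$ is bounded and linear, then $x\mapsto\|Gx-b\|_{L^s}^s$ is $\kappa$-doubling, with $\kappa$ depending only on $s$.*

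*(3) If $\phi$ is $\kappa$-doubling, then for all $x,y,z$,*

$$D_\phi(x,y)\le(1+\kappa)\big(D_\phi(x,z)+D_\phi(y,z)\big).\tag{2.3}$$

*Proof.* (1) A continuous convex function that is differentiable along all lines is Gateaux differentiable. Let $\psi(t)=D_\phi(z+th,z)$. Then $\psi(0)=\psi'(0)=0$ and $\psi(1)=\int_0^1(1-t)|\psi''(t)|\,dt$. This integral is a norm on the finite-dimensional space of polynomials of degree at most $d$ with $\psi(0)=\psi'(0)=0$. Up to a constant, it therefore dominates $\max_{|t|\le4}|\psi(t)|$.

(2) For $|\cdot|^s$ on $\mathbb R$, the distance $D(z+h,z)$ is comparable to $(|z|+|h|)^{s-2}h^2$, with constants depending only on $s$. So $|\cdot|^s$ is doubling, and we integrate this inequality.

(3) After translating and subtracting an affine function, assume $z=0$ and $\phi=D_\phi(\cdot,0)\ge0$. Convexity gives $\langle\nabla\phi(y),y-x\rangle\le\phi(2y-x)$. Hence

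$$D_\phi(x,y)\le\phi(x)+\phi(2y-x)\le\phi(x)+\tfrac12\phi(4y)+\tfrac12\phi(-2x),$$

and (2.3) follows. ∎

Inequality (2.3) is the engulfing property known from the Monge–Ampère equation [15].

**Lemma 2.4.** *Put $K=1+(1+\kappa)^2$.*

*(1) If $C$ is $(m,\kappa)$-representable, then $i_C$ has Bregman rank at most $m+1$, with constant $K$, at every $p\in C$.*

*(2) If the epigraph of $f$ is $(m,\kappa)$-representable, then $f$ has Bregman rank at most $m+2$, with constant $K$, at every minimizer.*

*Proof.* (1) Suppose first that $C$ is the set (2.2). Let $V_0$ be its closed affine hull, and write $D_j=D_{\phi_j}$.

If $\phi_j$ vanishes on $C$, then it vanishes on $V_0$. Indeed, for $x\in C$ it vanishes on the segment $[p,x]$, so $\langle\nabla\phi_j(p),x-p\rangle=0$ and $D_j(x,p)=0$. The set $\{h:D_j(p+h,p)=0\}$ is closed, convex and invariant under multiplication by any $t\in[-4,4]$. It is thus a closed subspace, and both equalities extend to $x\in V_0$.

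Each of the other $\phi_j$ is negative somewhere on $C$. Averaging such points shows that these constraints define $C$ inside $V_0$ and satisfy Slater's condition there. Let $u\in N_C(x)$. By the Lagrange multiplier rule, there are $\nu_j\ge0$ with $\nu_j\phi_j(x)=0$ such that $u-\sum_j\nu_j\nabla\phi_j(x)$ is orthogonal to $V_0-x$. For $y\in C$ we obtain

$$s(y):=\langle u,x-y\rangle=\sum_j\nu_j\big(D_j(y,x)-\phi_j(y)\big).$$

Set $\sigma^j(y)=D_j(y,p)-\phi_j(y)\ge0$. Inequality (2.3) gives $D_j(x,p)\le(1+\kappa)D_j(p,x)$, and also

$$D_j(y,p)\le(1+\kappa)\big(D_j(y,x)+D_j(p,x)\big),\qquad D_j(y,x)\le(1+\kappa)^2\big(D_j(y,p)+D_j(p,x)\big).$$

Since $\sum_j\nu_jD_j(p,x)\le s(p)$, the quantity $E_{i_C}(x,u;y)=s(y)+s(p)$ is within a factor $K$ of

$$\sum_j\nu_j\sigma^j(y)+s(p)\cdot1 .$$

The numbers $\nu_j$ and $s(p)$ do not depend on $y$, so this is the required factorization.

Now let $C=\pi(\widehat C)$, where $\widehat C$ has the form (2.2) and $\pi$ has linear part $\pi_0$. Choose a preimage $\hat y\in\widehat C$ of each $y\in C$. For $u\in N_C(x)$ we have $\pi_0^*u\in N_{\widehat C}(\hat x)$ and $\langle u,x-y\rangle=\langle\pi_0^*u,\hat x-\hat y\rangle$. The factorization for $\widehat C$ thus gives one for $C$.

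(2) If $u\in\partial f(x)$, then $(u,-1)$ is normal to the epigraph at $(x,f(x))$, and

$$\big\langle(u,-1),(x,f(x))-(y,f(y))\big\rangle=D_f(y;x,u).$$

Apply (1) at $(p,f(p))$ and add the product $1\cdot(f(y)-f(p))$. ∎

**Lemma 2.5.** [8, Lemma 2.3] *Let $f$ be proper, lower semicontinuous and convex, and let $h$ be convex with a $1$-Lipschitz gradient. Put $F=f+h$ and $x^+=J_1^{\partial f}(w-\nabla h(w))$. Then, for all $y$,*

$$F(x^+)+\tfrac12\|x^+-y\|^2\le F(y)+\tfrac12\|w-y\|^2 .$$

The following lemma is the key step. Its inner induction, on the number of labels in an interval, is modeled on Amemiya and Ando [2].

**Lemma 2.6.** *For every integer $m\ge0$ and every $K\ge1$ there is a constant $M(m,K)$ with the following property. Let $y_0,\dots,y_N\in H$, and let $r_i\ge0$ and $\mu_i,\sigma_i\in\mathbb R^m_+$ for $1\le i\le N$. For $k\le n$ put*

$$R(k,n)=\sum_{k<i\le n}r_i,\qquad \Phi(k,n)=\sum_{k<i\le n}\mu_i\cdot\sigma_n .$$

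*Assume that for all $k\le n$ and all $i$:*

*(a) $\|y_n-y_k\|^2\le K\Phi(k,n)+R(k,n)$;*

*(b) $\Phi(k,n)\le K\|y_n-y_k\|^2+R(k,n)$;*

*(c) $\mu_i\cdot\sigma_i\le r_i$.*

*Then $\|y_n-y_k\|^2\le M(m,K)\,R(k,n)$ for all $k\le n$.*

*Proof.* We use induction on $m$, starting from $M(0,K)=1$. Let $m\ge1$. By (a) and (c),

$$\|y_i-y_{i-1}\|^2\le(K+1)r_i.\tag{2.4}$$

**Step 1: removing one coordinate.** Define

$$W_j(k,n)=\sum_{k<i\le n}\mu_i^j\max_{i\le l\le n}\sigma_l^j .$$

On the interval $[k,n]$, delete the $j$th coordinate of all $\mu_i$ and $\sigma_i$, and add $K\mu_i^j\max_{i\le l\le n}\sigma_l^j$ to $r_i$. Conditions (a)–(c) still hold, so

$$\|y_n-y_k\|^2\le M(m-1,K)\big(R(k,n)+KW_j(k,n)\big).\tag{2.5}$$

In the other direction, suppose that $\|y_{n'}-y_{k'}\|^2\le DR(k',n')$ whenever $k\le k'\le n'\le n$. Then

$$W_j(k,n)\le(KD+1)R(k,n).\tag{2.6}$$

To see this, put $k_0=k$. While $k_t<n$, let $k_{t+1}$ maximize $\sigma_l^j$ over $l\in(k_t,n]$. For $i\in(k_t,k_{t+1}]$ we have $\max_{i\le l\le n}\sigma^j_l=\sigma^j_{k_{t+1}}$. Hence $W_j(k,n)\le\sum_t\Phi(k_t,k_{t+1})$, and (b) gives (2.6).

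**Step 2: labels.** The hypotheses pass to subintervals. It is therefore enough to bound $\Delta=\|y_N-y_0\|$ in the case where $\|y_n-y_0\|\le\Delta$ for all $n$. We may also assume $\Delta^2>8R(0,N)$.

Let $a$ be the last index with $\|y_a-y_0\|<\Delta/2$. Put $S_n^j=\sum_{i\le n}\mu_i^j$. For $a<n\le N$, conditions (a) and (b) give

$$\frac{\Delta^2}{8K}\le\Phi(0,n)=\sum_jS_n^j\sigma_n^j\le2K\Delta^2 .$$

Give each such $n$ one label $j$ for which $S_n^j\sigma_n^j\ge\Delta^2/(8Km)$. Since $S_n^j$ is nondecreasing in $n$,

$$n\text{ has label }j\quad\Longrightarrow\quad\sigma_l^j\le16K^2m\,\sigma_n^j\ \text{ for } n\le l\le N.\tag{2.7}$$

**Step 3: induction on the number of labels.** We claim that there are constants $D_0,\dots,D_m$, depending only on $m$ and $K$, such that

$$\|y_n-y_k\|^2\le D_qR(k,n)$$

whenever $a\le k\le n\le N$ and at most $q$ distinct labels occur in $(k,n]$. For $q=0$ we have $k=n$, and we take $D_0=0$.

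Let $q\ge1$ and $k<n$. Fix a label $j$ that occurs in $(k,n]$, let $n_1<\dots<n_s$ be all its occurrences, and put $n_0=k$.

Any nonempty subinterval of $(n_{t-1},n_t]$ carries at most $q-1$ labels once its last index is removed. By (2.4), the hypothesis of (2.6) therefore holds on $[n_{t-1},n_t]$ with $D=2D_{q-1}+2(K+1)$. Using (2.7) at each $n_t$, we get

$$W_j(k,n_s)\le16K^2m\sum_{t=1}^sW_j(n_{t-1},n_t)\le16K^2m(KD+1)R(k,n_s).$$

Now (2.5) bounds $\|y_{n_s}-y_k\|^2$ by a constant times $R(k,n_s)$. The remaining interval $(n_s,n]$ carries at most $q-1$ labels, so the triangle inequality proves the claim.

Finally, $\Delta^2/4\le\|y_N-y_a\|^2\le D_mR(0,N)$. We may take $M(m,K)=\max\{8,4D_m\}$. ∎

## 3. Main Results

We study (1.3) with a constant step size and without the Tikhonov factor.

---

**Algorithm 1** Unregularized inertial scheme for (1.1)

**Initialization:** Take $x_0,x_1\in H_1$, $\lambda>0$, $\theta\in[0,1)$, and $\gamma>0$ with $\gamma\|A\|^2\le1$.

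**Iterative Steps:** For $n\ge1$:

**Step 1:** Pick any $\theta_n\in[0,\theta]$ and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2:** Put $x_{n+1}=J_\lambda^{B_1}\big(w_n-\gamma A^*(I-J_\lambda^{B_2})Aw_n\big)$.

---

**Remark 3.1.** The parameters $\theta_n$ need not be monotone and may depend on the iterates. The rule $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ of [21] is allowed with any $\epsilon_n>0$, and so is $\theta_n\equiv\theta$. The choice $\theta=0$ gives (1.2).

In the proofs we fix $p\in\Omega$ and replace $B_1,B_2$ by $\lambda B_1(\cdot+p)$ and $\lambda B_2(\cdot+Ap)$. We may thus assume $\lambda=1$ and $p=0$. For $n\ge2$ put

$$z_n=J_1^{B_2}(Aw_{n-1}),\qquad v_n=Aw_{n-1}-z_n,\qquad u_n=w_{n-1}-\gamma A^*v_n-x_n,\qquad e_n=x_n-w_{n-1}.$$

Then $u_n\in B_1(x_n)$, $v_n\in B_2(z_n)$ and

$$e_n=-u_n-\gamma A^*v_n,\qquad Ax_n=z_n+v_n+Ae_n.\tag{3.1}$$

We also write

$$\varphi_n=\|x_n\|^2,\qquad\delta_n=\|x_n-x_{n-1}\|^2,\qquad b_n=\|w_{n-1}\|^2-\|x_n\|^2.$$

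Note that $\|e_n\|^2\le2\delta_n+2\delta_{n-1}$. The next estimates follow the method of [1].

**Lemma 3.2.** *With this notation,*

$$b_n\ge2\langle u_n,x_n\rangle+2\gamma\langle v_n,z_n\rangle+\|u_n\|^2+\gamma\|v_n\|^2\ge\tfrac12\|e_n\|^2,\tag{3.2}$$

*and the four terms in the middle are nonnegative. Moreover,*

$$\varphi_{n+1}-\varphi_n+b_{n+1}=\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)\delta_n,\tag{3.3}$$

$$\sum_{n\ge2}b_n\le\frac1{1-\theta}\Big(\varphi_1+2\sum_{n\ge1}\delta_n\Big).\tag{3.4}$$

*Proof.* Expand both sides of $\|w_{n-1}-\gamma A^*v_n\|^2=\|x_n+u_n\|^2$ and use $\gamma^2\|A^*v_n\|^2\le\gamma\|v_n\|^2$. This gives the first inequality in (3.2). The inner products are nonnegative by monotonicity, and the second inequality follows from (3.1).

Identity (3.3) is the expansion of $\|w_n\|^2$. It shows that $s_n=\max\{\varphi_n-\varphi_{n-1},0\}$ satisfies $s_{n+1}\le\theta s_n+2\delta_n$. Hence $(1-\theta)\sum s_n\le\varphi_1+2\sum\delta_n$. Summing (3.3) gives $\sum b_n\le\varphi_1+\theta\sum s_n+2\sum\delta_n$, which yields (3.4). ∎

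**Theorem 3.3.** *Let $B_1=\partial f$ and $B_2=\partial g$, where $f$ and $g$ are proper, lower semicontinuous and convex, and let $p\in\Omega$. Assume that $f$ at $p$ and $g$ at $Ap$ have Bregman rank at most $m$, with constant $K$. Then the sequence generated by Algorithm 1 converges strongly to a point of $\Omega$. Moreover, for all $n_0<n_1<n_2<\cdots$,*

$$\sum_{j\ge0}\|x_{n_{j+1}}-x_{n_j}\|^2\le M\big(\|x_0-p\|^2+\|x_1-p\|^2\big),\tag{3.5}$$

*where $M$ depends only on $m$, $K$ and $\theta$.*

*Proof.* Normalize as above, with $f(0)=g(0)=0$, and put $\rho^2=\|x_0\|^2+\|x_1\|^2$. The letter $c$ denotes constants that depend only on $m$, $K$ and $\theta$.

**Step 1: a summable error sequence.** Let

$$h(x)=\gamma\min_z\big\{g(z)+\tfrac12\|Ax-z\|^2\big\},\qquad F=f+h .$$

The function $h$ is convex and nonnegative, and $\nabla h=\gamma A^*(I-J_1^{\partial g})A$ is $1$-Lipschitz. The zero set of $F$ is $\Omega$.

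For $n\ge2$ put $\mathcal E_n=F(x_n)+\frac12\delta_n$. Lemma 2.5, with $y=0$ and with $y=x_n$, gives

$$2F(x_n)\le b_n,\qquad \mathcal E_{n+1}\le\mathcal E_n-\tfrac12(1-\theta^2)\delta_n\qquad(n\ge2).$$

The first inequality gives $\mathcal E_2\le c\rho^2$. The second then gives $\sum\delta_n\le c\rho^2$. By (3.4), the sums $\sum b_n$ and $\sum\mathcal E_n$ are also at most $c\rho^2$. Therefore

$$\alpha_i:=b_i+\mathcal E_{i-1}\quad(i\ge3)\qquad\text{satisfies}\qquad\sum_{i\ge3}\alpha_i\le c\rho^2.\tag{3.6}$$

Since $\|\nabla h\|^2\le2h$, the descent lemma gives

$$\gamma g(z_n)+\tfrac\gamma2\|v_n\|^2=h(w_{n-1})\le2h(x_n)+\|e_n\|^2 .$$

As $\{\mathcal E_n\}$ is nonincreasing, it follows that

$$f(x_n)+\gamma g(z_n)+\gamma\|v_n\|^2+\|e_n\|^2+\delta_n+\delta_{n-1}\le c\,\alpha_i\qquad(3\le i\le n).\tag{3.7}$$

**Step 2: pairing a step with a later iterate.** For $3\le i\le n$ let

$$E_{i,n}=E_f(x_i,u_i;x_n)+\gamma E_g(z_i,v_i;z_n).$$

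By (3.1),

$$\langle e_i,x_n\rangle=-\langle u_i,x_n\rangle-\gamma\langle v_i,z_n\rangle-\gamma\langle v_i,v_n+Ae_n\rangle .$$

Hence (2.1) gives

$$E_{i,n}-\langle e_i,x_n\rangle=2f(x_n)+2f^*(u_i)+2\gamma g(z_n)+2\gamma g^*(v_i)+\gamma\langle v_i,v_n+Ae_n\rangle .$$

The last term is at most $\gamma\|v_i\|^2+\gamma\|v_n\|^2+\|e_n\|^2$ in absolute value. The terms with index $i$ are controlled by (2.1) and (3.2), and those with index $n$ by (3.7). Thus

$$|\langle e_i,x_n\rangle-E_{i,n}|\le c\,\alpha_i,\qquad 0\le E_{i,i}\le\alpha_i.\tag{3.8}$$

**Step 3: absorbing the inertia.** We use the weights of Attouch and Cabot [3]:

$$t_i=1+\theta_i+\theta_i\theta_{i+1}+\cdots\in\big[1,\tfrac1{1-\theta}\big],\qquad y_i=x_i+(t_i-1)(x_i-x_{i-1}).$$

Because $t_{i-1}-1=\theta_{i-1}t_i$, we have $y_i-y_{i-1}=t_ie_i$. Also $\|y_i-x_i\|^2\le c\delta_i$. By (3.7) and (3.8), the quantity

$$\|y_i\|^2-\|y_{i-1}\|^2=2t_i\langle e_i,x_i\rangle+2t_i\langle e_i,y_i-x_i\rangle-t_i^2\|e_i\|^2$$

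is at most $c\alpha_i$ in absolute value.

For $2\le k<n$ we have the identity

$$\|y_n-y_k\|^2=2\sum_{k<i\le n}t_i\langle e_i,x_n\rangle+2\langle y_n-y_k,y_n-x_n\rangle-\big(\|y_n\|^2-\|y_k\|^2\big).$$

The middle term is at most $\frac12\|y_n-y_k\|^2+c\alpha_n$ in absolute value. Consequently,

$$\Big|\,\|y_n-y_k\|^2-2\sum_{k<i\le n}t_iE_{i,n}\Big|\le\tfrac12\|y_n-y_k\|^2+c\sum_{k<i\le n}\alpha_i.\tag{3.9}$$

**Step 4: conclusion.** Let $(\mu_f,\sigma_f)$ and $(\mu_g,\sigma_g)$ be the maps from Definition 2.1. In $\mathbb R^{2m}_+$ put

$$\mu_i=t_i\big(\mu_f(x_i,u_i),\,\gamma\mu_g(z_i,v_i)\big),\qquad\sigma_n=\big(\sigma_f(x_n),\,\sigma_g(z_n)\big).$$

Then $\mu_i\cdot\sigma_n$ is within a factor $K$ of $t_iE_{i,n}$. By (3.8) and (3.9), every finite segment of $y_2,y_3,\dots$ satisfies the hypotheses of Lemma 2.6, with $2m$ and $4K$ in place of $m$ and $K$, and with $r_i=c\alpha_i$. So $\|y_n-y_k\|^2\le c\sum_{k<i\le n}\alpha_i$.

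Since $\delta_k+\delta_n\le c\alpha_{k+1}$ by (3.7), we obtain

$$\|x_n-x_k\|^2\le c\sum_{k<i\le n}\alpha_i\qquad(2\le k<n).$$

Together with (3.6) and $\delta_1+\delta_2\le c\rho^2$, this proves (3.5) and shows that $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Omega$, because $F(x_n)\to0$ and $F$ is lower semicontinuous. ∎

We next drop the assumption that the operators are subdifferentials. A continuous mapping $B:H\to H$ is *polynomial* if, for some $d$, its restriction to every line is an $H$-valued polynomial of degree at most $d$. The last step of the following proof is the time-shift argument used for odd mappings and their relatives in [5, 12].

**Theorem 3.4.** *Let $B_1$ and $B_2$ be monotone polynomial mappings with $\Omega\ne\emptyset$, and let $\theta_n\equiv\theta<\sqrt5-2$. Then the sequence generated by Algorithm 1 converges strongly to a point of $\Omega$.*

*Proof.* **Step 1: a substitute for oddness.** Let $B$ be either of the normalized mappings, and put $q(x)=\langle Bx,x\rangle$. The polynomial $\psi(t)=\langle B(tx),x\rangle$ is nondecreasing and vanishes at $0$. By equivalence of norms,

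$$q(-x)=\int_{-1}^0|\psi'|\le c_d\int_0^1|\psi'|=c_d\,q(x).$$

In the following sum the mixed terms cancel:

$$\sum_{s,t=\pm1}\langle B(sx)-B(ty),sx-ty\rangle=2\big(q(x)+q(-x)+q(y)+q(-y)\big).$$

All four summands are nonnegative, so

$$\langle Bx-By,x-y\rangle\le2(1+c_d)\big(q(x)+q(y)\big).\tag{3.10}$$

**Step 2: summability.** Let $V_n=\varphi_n-\theta\varphi_{n-1}+\frac{1-\theta}2\delta_n$. By (3.2),

$$b_{n+1}\ge\tfrac12\|e_{n+1}\|^2\ge\tfrac{1-\theta}2(\delta_{n+1}-\theta\delta_n).$$

Substituting this in (3.3) gives

$$V_{n+1}\le V_n-\tfrac12(1-4\theta-\theta^2)\delta_n,\qquad\text{where }1-4\theta-\theta^2>0 .$$

In particular $\varphi_n\le\theta\varphi_{n-1}+V_1$, so $\{\varphi_n\}$ is bounded and $\{V_n\}$ is bounded below. Hence $\sum\delta_n<\infty$. By (3.4), the sequence $\alpha_n=b_n+\delta_n+\delta_{n-1}$ is summable.

**Step 3: comparison with the shifted sequence.** Put $y_n=x_n-\theta x_{n-1}$, so that $y_n-y_{n-1}=e_n$. Fix $k\ge1$ and write $\hat x_n=x_{n+k}-x_n$, and likewise for the other sequences. Then

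$$\|\hat y_{n-1}\|^2-\|\hat y_n\|^2=\|\hat e_n\|^2-2\theta\langle\hat e_n,\hat x_n-\hat x_{n-1}\rangle-2(1-\theta)\langle\hat e_n,\hat x_n\rangle,$$

and, by (3.1),

$$-\langle\hat e_n,\hat x_n\rangle=\langle\hat u_n,\hat x_n\rangle+\gamma\langle\hat v_n,\hat z_n\rangle+\gamma\langle\hat v_n,\hat v_n+A\hat e_n\rangle .$$

From (3.10) and (3.2) we get $\|\hat y_{n-1}\|^2-\|\hat y_n\|^2\le c(\alpha_n+\alpha_{n+k})$, with $c$ independent of $n$ and $k$. For fixed $k$ we have $\hat y_n\to0$, since $e_n\to0$. Summing gives

$$\|y_{n+k}-y_n\|^2\le2c\sum_{i>n}\alpha_i .$$

Thus $\{y_n\}$ converges strongly. So does $\{x_n\}$, because $y_n-(1-\theta)x_n\to0$. Finally $u_n\to0$ and $v_n\to0$ by (3.2), so (3.1) and continuity show that the limit lies in $\Omega$. ∎

## 4. Applications

### 4.1. Split Feasibility Problem

For closed convex sets $C\subset H_1$ and $Q\subset H_2$, let $\Theta=\{x\in C:Ax\in Q\}$. With $B_1=N_C$ and $B_2=N_Q$, Algorithm 1 becomes

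$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=P_C\big(w_n-\gamma A^*(I-P_Q)Aw_n\big).\end{cases}\tag{4.1}$$

**Theorem 4.1.** *Let $C$ and $Q$ be $(m,\kappa)$-representable, let $\Theta\ne\emptyset$, and choose the parameters as in Algorithm 1. Then (4.1) converges strongly to a point of $\Theta$. Inequality (3.5) holds for every $p\in\Theta$, with $M$ depending only on $m$, $\kappa$ and $\theta$.*

*In particular, this applies when each of $C$ and $Q$ is cut out of a closed affine subspace by at most $m$ convex polynomial inequalities of degree at most $d$. Then $M$ depends only on $m$, $d$ and $\theta$.*

*Proof.* Combine Lemmas 2.3 and 2.4 with Theorem 3.3. ∎

The theorem covers finite intersections of closed affine subspaces, half-spaces, ellipsoids, paraboloids and sets $\{x:\|Gx-b\|_{L^s}\le r\}$ with $1<s<\infty$. Taking $Q=\{b\}$ and $\theta=0$ gives the projected Landweber iteration. Taking $A=I$, $\gamma=1$ and $\theta=0$ gives the alternating projections $x_{n+1}=P_CP_Qx_n$.

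### 4.2. Split Minimization Problem

Here one seeks $x^*\in\arg\min f$ with $Ax^*\in\arg\min g$. Let $\Gamma$ be the solution set. Noisy data can make $\Gamma$ empty, so we assume only that the iteration has a fixed point.

**Theorem 4.2.** *Let $f$ and $g$ be proper, lower semicontinuous and convex, with $(m,\kappa)$-representable epigraphs. Let $T$ be the mapping (1.2) for $B_1=\partial f$ and $B_2=\partial g$, and assume that $T$ has a fixed point $p$. Then Algorithm 1 converges strongly to a fixed point of $T$, and (3.5) holds with $M$ depending only on $m$, $\kappa$ and $\theta$. If $\Gamma\ne\emptyset$, the limit belongs to $\Gamma$.*

*Proof.* If $\Gamma\ne\emptyset$, convergence to a point of $\Gamma$ follows from Lemma 2.4 and Theorem 3.3.

In general, rescale so that $\lambda=1$. Put $z^*=J_1^{\partial g}(Ap)$, $v^*=Ap-z^*$ and $u^*=-\gamma A^*v^*$. Then $v^*\in\partial g(z^*)$, and $u^*\in\partial f(p)$ because $Tp=p$. The functions

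$$\tilde f(x)=f(p+x)-\langle u^*,x\rangle,\qquad\tilde g(z)=g(z^*+z)-\langle v^*,z\rangle$$

are minimized at $0$. Their epigraphs are affine images of those of $f$ and $g$, so they are $(m,\kappa)$-representable. The mapping (1.2) for this pair is $x\mapsto T(p+x)-p$. We apply Lemma 2.4 and Theorem 3.3 to the sequence $\{x_n-p\}$. ∎

For example, $f$ and $g$ may be finite sums of finite maxima of doubling functions, restricted to sets of the form (2.2). One auxiliary variable for each maximum represents the epigraph.

**Remark 4.3.** By (3.5), the iterates make at most $O(\varepsilon^{-2})$ successive jumps of size $\varepsilon$, uniformly in the dimension and in $A$. The exponent $2$ in (3.5) cannot be lowered. Take $C=\ell_2$, $Q=\{0\}$, $\theta=0$, and a diagonal $A$ whose entries decrease fast enough. The coordinates of $x_1$ then decay one after another, so there are indices with $\|x_{n_{j+1}}-x_{n_j}\|\ge|x_1^j|/2$ for every $j$. The numbers $x_1^j$ form an arbitrary square-summable sequence.

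## 5. Counterexamples

Both examples concern (1.2) with $\lambda=1$ and any fixed $\gamma\in(0,1]$. In both, $\|A\|\le1$ and $\Omega=\{0\}$, so all orbits converge weakly to $0$. As in [4, 18], the orbit is moved through infinitely many directions with little loss of norm. Here the infinitely many time scales are carried by a linear operator, and the only nonlinear part is one elementary projection.

We use two facts about nonexpansive mappings that fix $0$.

(G1) If $\|Tx-T'x\|\le\eta\|x\|$ for all $x$, then $\|T^Nx-T'^Nx\|\le N\eta\|x\|$.

(G2) If $N_k\ge1$ and $\sum_k\|T^{N_k}p_k-p_{k+1}\|<\inf_k\|p_k\|$, then $\inf_n\|T^np_1\|>0$.

Both follow by telescoping, together with the monotonicity of $n\mapsto\|T^nx\|$. For $a\in\ell_2$, let $a^{(k)}$ be $a$ with its first $k-1$ coordinates replaced by zero, and put $\tau_k=\|a^{(k)}\|$.

**Example 5.1.** *There are a closed half-space $C$ and a compact skew-adjoint linear operator $S$ such that, for $B_1=N_C$, $B_2=S$ and $A=I$, some orbit of (1.2) converges weakly but not strongly.*

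*Proof.* Regard $\ell_2(\mathbb C)$ as a real Hilbert space. Put $\varepsilon_k=2^{-k}/28$, and choose a real vector $a$ with coordinates $a^k\in(0,1]$ such that $\tau_{k+1}\le\varepsilon_ka^k$. Define

$$C=\{x:\langle a,x\rangle\ge0\},\qquad S=\operatorname{diag}(\mathrm i\omega_k),\qquad p_k=a^{(k)}/\tau_k,$$

where the numbers $\omega_k\downarrow0$ are to be chosen. Then

$$T=P_C(I-\gamma G),\qquad G=\operatorname{diag}\Big(\frac{\mathrm i\omega_k}{1+\mathrm i\omega_k}\Big),\qquad\langle Gx,x\rangle=\|Gx\|^2 .$$

Let $T_k$ and $G_k$ be obtained by replacing $\omega_j$ with $0$ for all $j>k$.

*Claim.* Given $\omega_1,\dots,\omega_{k-1}>0$, for every sufficiently small $\omega=\omega_k>0$ there is $N\ge1$ with $\|T_k^Np_k-p_{k+1}\|\le13\varepsilon_k$.

To prove this, let $x_n=T_k^np_k$. The constants in $O(\cdot)$ below do not depend on $\omega$ or $n$. Nonexpansiveness gives $\|x_n\|\le1$ and $\|x_{n+1}-x_n\|\le\|x_1-x_0\|\le\omega$. Also

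$$x_{n+1}=x_n-\gamma G_kx_n+\nu_na\qquad\text{for some }\nu_n\ge0.\tag{5.1}$$

Split $x_n$ into its first $k-1$ coordinates $x_n'$, its $k$th coordinate $\xi_n$, and its tail. By (5.1) the tail equals $s_np_{k+1}$, where $0\le s_n\le1$ and $s_{n+1}=s_n+\nu_n\tau_{k+1}$. Thus

$$\nu_n\le\omega/\tau_{k+1},\qquad\sum_n\nu_n\le1/\tau_{k+1}.$$

Now (5.1) gives $G_kx_n=O(\omega)$, and hence $x_n'=O(\omega)$. Furthermore,

$$\|x_n\|^2-\|x_{n+1}\|^2=(2\gamma-\gamma^2)\|G_kx_n\|^2+\nu_n^2\|a\|^2=O(\omega^2).\tag{5.2}$$

Since $x_n\in C$, we have $a^k\operatorname{Re}\xi_n\ge-\tau_{k+1}-O(\omega)$. For small $\omega$, therefore,

$$\operatorname{Re}\xi_n\ge-2\varepsilon_k\qquad\text{for all }n.\tag{5.3}$$

On the other hand, $\xi_{n+1}=\zeta\xi_n+\nu_na^k$, where $|\zeta|\le1$ and $\zeta=1-\mathrm i\gamma\omega+O(\omega^2)$. Let $P=\lceil7/(\gamma\omega)\rceil$. For $j\le P$ we have $\zeta^j=e^{-\mathrm ij\gamma\omega}+O(\omega)$. So, for small $\omega$, every $\xi\in\mathbb C$ admits some $j\le P$ with $\operatorname{Re}(\zeta^j\xi)\le-|\xi|/2$.

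Among the blocks $[qP,(q+1)P)$ with $1\le q\le\lceil1/(\varepsilon_k\tau_{k+1})\rceil$, there is one on which $\sum\nu_n\le\varepsilon_k$. Let $N=O(1/\omega)$ be its left endpoint. Then $|\xi_{N+j}-\zeta^j\xi_N|\le\varepsilon_k$ for $j\le P$, and (5.3) forces $|\xi_N|\le6\varepsilon_k$.

By (5.2), $\|x_N\|=1-O(\omega)$, so $s_N\ge1-6\varepsilon_k-O(\omega)$. Hence $\|x_N-p_{k+1}\|\le12\varepsilon_k+O(\omega)$, which proves the claim.

Choose $\omega_k$ and $N_k$ successively by the claim, with $\omega_{k+1}\le\min\{\omega_k/2,\varepsilon_k/N_k\}$. By (G1), $\|T^{N_k}p_k-p_{k+1}\|\le14\varepsilon_k$. These errors sum to at most $1/2$, so (G2) applies. ∎

In this example $B_1$ belongs to the class of Theorem 3.3 and $B_2$ to the class of Theorem 3.4. The mapping $T$ is piecewise linear with only two pieces.

**Example 5.2.** *Let $a^i=2^{-i-3}$ for $i\ge1$, and let*

$$C=\{(y,w)\in\ell_2\times\ell_2:\ \|w\|\le\langle a,y\rangle\},\qquad Q=\{0\}.$$

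*There is an injective Hilbert–Schmidt operator $A$ with $\|A\|\le1$ such that some orbit of $T=P_C(I-\gamma A^*A)$ converges weakly but not strongly.*

*Proof.* For $0\le b<\infty$ let

$$\Sigma_i(b)=\{y:\ y^1=\dots=y^{i-1}=0,\ \ b|y^i|\le\langle a,y\rangle\},\qquad \Sigma_i(\infty)=\Sigma_{i+1}(0).$$

Each $\Sigma_i(b)$ is the orthogonal sum of a subspace independent of $b$ and a sector in the plane spanned by $a^{(i+1)}$ and the $i$th unit vector. These sectors are nested, and their opening decreases continuously from $\pi$ to $0$. Put $n_i=2^{i+3}$, and choose $0=b_{i,0}<\dots<b_{i,n_i}=\infty$ so that the opening drops by $\pi/n_i$ each time.

Index the coordinates of $w$ by the pairs $(i,r)$ with $1\le r<n_i$. *Stage $i$* consists of the $n_i$ equations

$$w^{(i,r)}=\big(b_{i,r}^2-b_{i,r-1}^2\big)^{1/2}\,y^i\quad(r=1,\dots,n_i-1),\qquad\text{followed by}\quad y^i=0 .$$

List the equations of all stages in order as $\langle h_j,x\rangle=0$, with $\|h_j\|=1$. Their only common solution is $0$. Define the cones

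$$Z_0=C,\qquad Z_j=C\cap\{h_1,\dots,h_j\}^\perp .$$

Let equation $j$ be the $r$th of stage $i$. The $y$-components of $Z_{j-1}$ and $Z_j$ form exactly $\Sigma_i(b_{i,r-1})$ and $\Sigma_i(b_{i,r})$. On both cones, $\|w\|\le\tau_i\|y\|\le2a^i\|y\|$. Given $x=(y,w)\in Z_{j-1}$, project $y$ onto $\Sigma_i(b_{i,r})$ and lift the result to $Z_j$. This shows that

$$\operatorname{dist}(x,Z_j)\le(\pi/n_i+4a^i)\|x\|\le\eta_j\|x\|,\qquad\eta_j:=2^{-i}.\tag{5.4}$$

Since $\sum_j\eta_j^2=\sum_in_i4^{-i}<\infty$, the product $\varrho=\prod_j(1-\eta_j^2)^{1/2}$ is positive.

We take $Ax=(\sqrt{\omega_j}\,\langle h_j,x\rangle)_j$, with $\omega_j\in(0,2^{-j}]$ to be chosen. Let $T_j$ be obtained from $T$ by replacing $\omega_l$ with $0$ for $l>j$. It is the mapping (1.2) for a problem with solution set $Z_j$.

Every orbit of $T_j$ stays in a finite-dimensional space. Indeed, choose finite-dimensional subspaces $Y\ni a$ and $W$ such that $Y\times W$ contains $h_1,\dots,h_j$ and the initial point. The orthogonal projection onto $Y\times W$ maps $C$ into $C$, so $P_C$ maps $Y\times W$ into itself. Consequently each orbit of $T_j$ converges strongly to a point of $Z_j$.

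Take a unit vector $p_1\in C$. Once $\omega_1,\dots,\omega_j$ are fixed, put $p_{j+1}=\lim_nT_j^np_j\in Z_j$. For $z\in Z_j$ and $t>0$ we have $\|p_{j+1}-tz\|\le\|p_j-tz\|$. Letting $t\to\infty$ gives $\langle p_{j+1},z\rangle\ge\langle p_j,z\rangle$. With $z=P_{Z_j}p_j$ and (5.4), this yields

$$1\ge\|p_{j+1}\|\ge\|P_{Z_j}p_j\|\ge(1-\eta_j^2)^{1/2}\|p_j\|.$$

Hence $\|p_j\|\ge\varrho$ for all $j$.

Choose $N_j\ge1$ with $\|T_j^{N_j}p_j-p_{j+1}\|\le2^{-j-2}\varrho$. Require the later parameters to satisfy $N_j\sum_{l>j}\omega_l\le2^{-j-2}\varrho$. By (G1), $\sum_j\|T^{N_j}p_j-p_{j+1}\|\le\varrho/2$, so (G2) applies. ∎

The convex set $C$ is given by the two polynomial inequalities $\|w\|^2-\langle a,y\rangle^2\le0$ and $\langle a,y\rangle\ge0$. So in Theorem 4.1, convexity of the defining polynomials cannot be replaced by convexity of the set.

## 6. Conclusion

For solvable split feasibility and split minimization problems built from linear equations and finitely many convex polynomial or $L^s$-norm inequalities ($1<s<\infty$), Algorithm 1 converges strongly without a Tikhonov factor, and its quadratic variation has a dimension-free bound. Strong convergence also holds for solvable inclusions with two monotone polynomial mappings and a small constant inertial parameter. Just outside these classes it can fail, so modifications such as (1.3) are needed even for problems whose resolvents are elementary.

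Our conditions are sufficient, and we do not claim that they are necessary. The theorems give no rate for the distance to the limit, and the constant in Lemma 2.6 grows very quickly with $m$. Unlike (1.3), Algorithm 1 need not select the solution of minimum norm.
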